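# A Single Time Scale Actor Critic Algorithm Converges to a Single Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Di Castro and Meir (2009) showed that an online actor-critic algorithm with a linear TD($\lambda$) critic, run on a single time scale, returns infinitely often to a region where the gradient of the average reward is small. They asked whether the lower limit in their theorem can be replaced by a limit. We answer this question for their algorithm, without modifying it. Under their assumptions alone the answer is negative, however accurate and fast the critic is. For Gibbs actors with arbitrary features it is positive on an open set of decision processes of full measure. There, if the critic's gain is a large enough constant and its approximation error $\epsilon$ is small enough, the policy and the critic converge with probability one. The possible limits are finite in number and do not depend on the gains. Each lies within $O(\epsilon)$ of a stationary policy, whose average reward it matches to within $O(\epsilon^2)$. The actor is not projected and its parameter may tend to infinity. We also obtain almost sure rates of convergence.

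## 1 Introduction

An actor-critic (AC) agent learns to control a Markov Decision Process (MDP) through two coupled iterations. The critic estimates the values of the states, and the actor uses these estimates to move its parameter $\theta$ along an approximate gradient of the average reward $\eta(\theta)$. The classical proofs decouple the iterations by making the actor infinitely slower than the critic.

Di Castro and Meir (2009) instead let the critic's two step sizes be fixed multiples, $\Gamma_w$ and $\Gamma_\eta$, of the actor's. Their main theorem, stated for the limiting ordinary differential equation (ODE), is

$$
\liminf_{t\to\infty}\|\nabla\eta(\theta_t)\|\le \frac{B_1}{\Gamma_w}+\frac{B_2}{\Gamma_\eta}+B_3\,\epsilon_{\rm app},\tag{1}
$$

where $\epsilon_{\rm app}$ is the approximation error of the critic. They left three problems open: to replace $\liminf$ by $\lim$, to find convergence rates, and to combine a single time scale with convergence to a point. Later work removed the first two terms of (1), but only in bounds averaged over time. Such bounds allow the policy to oscillate forever.

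There are two obstacles to convergence. With an inexact critic the actor's mean direction is not a gradient, so it may have cycles. Also, the actor's parameter may tend to infinity, as it must when a Gibbs policy becomes deterministic, so arguments that require bounded iterates do not apply.

The aim of this paper is to overcome both. Our main result, Theorem 3, concerns Gibbs actors and almost every MDP. It shows that, with a sufficiently accurate critic and a sufficiently large constant $\Gamma_w$, the policy converges with probability one (w.p. 1), and

$$
\lim_{n\to\infty}\nabla\eta(\theta_n)\ \text{ exists and has norm at most }B\,\epsilon_{\rm app}.
$$

Theorem 4 gives rates. Theorem 5 shows that (1) becomes false if $\liminf$ is replaced by $\limsup$ with no further hypothesis.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 states the convergence theorems, and Section 5 compares them with known results. Section 6 presents the counterexamples and Section 7 concludes. The proofs are in the appendices.

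## 2 Previous Work

### 2.1 Direct policy gradient algorithms

Marbach and Tsitsiklis (2001) proved that the gradient tends to zero for an actor-only method whose average reward estimate runs on the actor's time scale. We use their observation that this estimate eventually stops overshooting. For tabular Gibbs policies and exact gradients, Agarwal et al. (2021) proved convergence to the optimal value, and Mei et al. (2020) showed that the rate is $\Theta(1/t)$.

Tadić and Doucet (2017) studied gradient search with a persistent bias of size $\epsilon$. For analytic objectives, on the event that the iterates stay in a given compact set, they showed that the gradient is eventually $O(\sqrt\epsilon)$ and that the objective stays within $O(\epsilon)$ of its critical values. Bolte et al. (2024) gave related bounds for coercive semialgebraic functions. These results locate a region in which the iterates fluctuate.

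### 2.2 Actor critic algorithms

Konda and Tsitsiklis (2003) and Bhatnagar et al. (2009) treat two time scales, and Panda and Bhatnagar (2026) give a concentration bound in that regime.

For a single time scale and a linear TD(0) critic, Chen et al. (2021), Olshevsky and Gharesifard (2023), and Chen and Zhao (2023) bound the expected squared gradient averaged over $n$ steps. The bound is $\tilde O(n^{-1/2})$ plus an approximation term. The last of these papers is the closest to our setting, since it uses the average reward and one trajectory. Kumar et al. (2024) prove global rates for a tabular discounted algorithm. Kumar et al. (2026) and Hamza and Chen (2026) improve the sample complexity, using momentum and an off-policy critic respectively.

From this literature we take the idea of controlling the actor's progress and the critic's error together. We know of no earlier theorem giving convergence of the policy for an unprojected single time scale algorithm with an inexact critic and general actor features.

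## 3 The Problem Setup

Norms are Euclidean, a prime denotes transposition, and $\mathbf 1$ is the vector of ones.

### 3.1 The environment and the actor

The MDP has finite state and action sets $\mathcal X$ and $\mathcal U$, transition law $P(y|x,u)$, and rewards $r(x,u)$ bounded in absolute value by $B_r$. The state rewards $r(x)$ of Di Castro and Meir are a special case. A policy $\mu$ induces a transition matrix $P_\mu$ and a reward vector $r_\mu$. The actor uses policies $\mu_\theta=\mu(\cdot|\cdot,\theta)$ with $\theta\in\mathbb R^K$. The closure of this family is a compact set, denoted by $\mathcal M$.

**Assumption 1.** $P_\mu$ is irreducible and aperiodic for every $\mu\in\mathcal M$.

**Assumption 2.** $\mu(u|x,\theta)$ is positive and has bounded first and second derivatives in $\theta$. The likelihood ratio derivative $\psi(x,u,\theta)=\nabla\log\mu(u|x,\theta)$ is bounded.

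A *Gibbs actor* has $\mu(u|x,\theta)\propto e^{\theta'\xi(x,u)}$ for arbitrary vectors $\xi(x,u)\in\mathbb R^K$. It satisfies Assumption 2, and it is the actor used in the simulations of Di Castro and Meir.

### 3.2 Performance measures

Let $\pi$ be the stationary distribution of $P_\mu$, let $\Pi=\operatorname{diag}(\pi)$, and let $\eta=\pi'r_\mu$. The differential value $h$ is the solution of $h=r_\mu-\eta\mathbf 1+P_\mu h$ that vanishes at a fixed state. These are rational functions of $\mu$, smooth near $\mathcal M$. We write $\eta(\theta)$ for $\eta(\mu_\theta)$, and similarly for other functions. Define the advantage

$$
Q(x,u)=r(x,u)-\eta+\sum_yP(y|x,u)h(y)-h(x).
$$

The policy gradient formula (Marbach and Tsitsiklis, 2001) is

$$
g(\theta)\triangleq\nabla\eta(\theta)=\sum_{x,u}\pi(x)\mu(u|x,\theta)Q(x,u)\psi(x,u,\theta).\tag{2}
$$

In the rest of this subsection the actor is Gibbs. Since $\sum_u\mu(u|x)Q(x,u)=0$, we may replace $\psi$ by $\xi$ in (2). Thus $g$ is a Lipschitz function of $\mu\in\mathcal M$. We call $\mu^*\in\mathcal M$ *stationary* if $g(\mu^*)=0$, and we write $\mathcal Z$ for the set of stationary policies. Such a policy need not correspond to a finite $\theta$.

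Given $\mu^*\in\mathcal M$, let $S=\{(x,u):\mu^*(u|x)>0\}$ be its support, and put

$$
T=\operatorname{span}\{\xi(x,u)-\xi(x,\bar u):(x,u),(x,\bar u)\in S\},\qquad m(\theta)=\sum_{(x,u)\notin S}\mu(u|x,\theta).
$$

Let $a(\theta)$ be the orthogonal projection of $\theta$ on $T$. A superscript $\perp$ denotes projection on $T^\perp$. For $a\in T$, let $\mu^S(a)$ be the Gibbs policy restricted to $S$, and let $\eta^S(a)=\eta(\mu^S(a))$.

**Lemma 1.** Every $\mu^S(a)$ belongs to $\mathcal M$, and $g(\mu^S(a))=\nabla\eta^S(a)\in T$. We have $\|\mu_\theta-\mu^S(a(\theta))\|\le2m(\theta)$. There is a unique $a^*\in T$ with $\mu^*=\mu^S(a^*)$, and $\|a(\theta)-a^*\|+m(\theta)=O(\|\mu_\theta-\mu^*\|)$ as $\mu_\theta\to\mu^*$.

**Lemma 2.** The set $V=\eta(\mathcal Z)$ is finite and nonempty. There is a constant $B_V$ such that $\operatorname{dist}(\eta(\theta),V)\le B_V\|g(\theta)\|$ for all $\theta\in\mathbb R^K$.

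**Definition 1.** The MDP is *nondegenerate* for the actor if every $\mu^*\in\mathcal Z$ satisfies the following.

- (N1) The Hessian of $\eta^S$ at $a^*$ is nonsingular on $T$.
- (N2) For some $c>0$, we have $\|g(\theta)^\perp\|\ge c\,m(\theta)$ whenever $\mu_\theta$ is close enough to $\mu^*$.

**Lemma 3.** Fix the actor's features.

1. For each transition law satisfying Assumption 1, the MDP is nondegenerate for Lebesgue almost every reward table $r(x,u)$.
2. For each nonconstant state reward $r(x)$, the MDP is nondegenerate for Lebesgue almost every transition law.
3. For a nondegenerate MDP, $\mathcal Z$ is finite and $\|g(\mu)\|\ge c\operatorname{dist}(\mu,\mathcal Z)$ on $\mathcal M$. All nearby MDPs are nondegenerate. Their stationary policies vary continuously with fixed supports, and $c$, $B_V$ and the bounds in (N1) and (N2) can be chosen uniformly.

### 3.3 The critic

The critic approximates $h$ by $\Phi w$, where $w\in\mathbb R^L$ and $\Phi$ has rows $\phi(x)'$.

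**Assumption 3.** The columns of $\Phi$ have norm at most one. There is $b_\Phi>0$ such that $\|\Phi w-c\mathbf 1\|\ge b_\Phi\|w\|$ for all $w$ and all $c\in\mathbb R$.

Thus the columns are independent and their span does not contain $\mathbf 1$, as in Tsitsiklis and Van Roy (1999). Di Castro and Meir do not state the latter condition, but the negative definiteness used in their proof requires it. The approximation error is

$$
\epsilon=\epsilon_{\rm app}\triangleq\sup_\theta\min_{w,c}\big\|\Pi(\theta)^{1/2}\big(h(\theta)-\Phi w-c\mathbf 1\big)\big\|.
$$

Because of the free constant $c$, it is no larger than the error in (1).

## 4 Convergence of the Single Time Scale Actor Critic Algorithm

### 4.1 The updates

**Assumption 4.** The steps $\gamma_n>0$ are deterministic, $\sum\gamma_n=\infty$, and $\sum\gamma_n^2<\infty$. We put $t_n=\sum_{i<n}\gamma_i$.

**Algorithm 1** (Di Castro and Meir, 2009). Fix $\lambda\in[0,1)$, and let $\Psi$ be the projection on the box $[-B_w,B_w]^L$. Start from $e_{-1}=0$, any $x_0,\theta_0,\tilde\eta_0$, and any $w_0$ in the box. At step $n$ draw $u_n\sim\mu(\cdot|x_n,\theta_n)$, observe $x_{n+1}$, and set

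$$
\begin{aligned}
d_n&=r(x_n,u_n)-\tilde\eta_n+(\phi(x_{n+1})-\phi(x_n))'w_n,\\
e_n&=\lambda e_{n-1}+\phi(x_n),\\
\tilde\eta_{n+1}&=\tilde\eta_n+\gamma_n\Gamma_\eta\,(r(x_n,u_n)-\tilde\eta_n),\\
w_{n+1}&=\Psi[w_n+\gamma_n\Gamma_w\,d_ne_n],\\
\theta_{n+1}&=\theta_n+\gamma_n\,d_n\,\psi(x_n,u_n,\theta_n).
\end{aligned}
$$

**A convention on constants.** Fix any $\Gamma_*>0$. *Constants*, including the generic positive constants $c$ and $C$, depend only on the MDP, the actor, $\lambda$, $b_\Phi$ and $\Gamma_*$. They do not otherwise depend on the basis, the gains, the steps or the initial values. In Theorems 1–4 we assume

$$
\Gamma_\eta\ge\Gamma_*,\qquad\Gamma_w\ge\Gamma_0,\qquad B_w\ge B_0,
$$

where $\Gamma_0$ and $B_0$ are sufficiently large constants. Assumptions 1–4 hold throughout.

### 4.2 Relating the algorithm to an ODE

Define the following functions of the policy:

$$
N=\Pi(I-\lambda P_\mu)^{-1}(P_\mu-I),\qquad A=\Phi'N\Phi,\qquad q=\frac{\Phi'\pi}{1-\lambda},\qquad w^*=A^{-1}\Phi'Nh,
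$$

$$
Df=\sum_{x,u,y}\pi(x)\mu(u|x)P(y|x,u)f(y)\,\psi(x,u,\theta),\qquad\beta=D(\Phi w^*-h).
$$

Here $w^*$ is the TD fixed point and $\beta$ is the bias it causes in the actor. Let $\zeta=(\theta,w,\tilde\eta)$, and denote the critic's errors by $s=\eta(\theta)-\tilde\eta$ and $z=w-w^*(\theta)$. The ODE $\dot\zeta=F(\zeta)$ is

$$
\dot\theta=g+\beta+D\Phi z,\qquad\dot w=\Gamma_w(Az+qs),\qquad\dot{\tilde\eta}=\Gamma_\eta s.\tag{3}
$$

For a function $W(\zeta)$ we write $\dot W=\nabla W'F$.

**Lemma 4.**

1. There is a constant $\alpha>0$ with $w'Aw\le-\alpha\|w\|^2$. Also $\min_c\|\Phi w^*-h-c\mathbf 1\|\le C\epsilon$ and $\|\beta\|\le C\epsilon$.
2. W.p. 1, for all large $n$, we have $\|w_n\|\le B_0$ and $|\tilde\eta_n|\le B_r+1$, and the projection is inactive.
3. Let $\nabla W$ be bounded and Lipschitz on sets where $(w,\tilde\eta)$ is bounded. Then
$$
W(\zeta_{n+1})=W(\zeta_n)+\gamma_n\dot W(\zeta_n)+R_n,\qquad\text{where }\textstyle\sum R_n\text{ converges w.p. 1.}\tag{4}
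$$

### 4.3 Bounds on the asymptotic behavior

The first theorem applies to every actor.

**Theorem 1.** There is a constant $B$ such that, w.p. 1,

$$
\limsup_{n\to\infty}\frac1{t_n}\sum_{i<n}\gamma_i\|\nabla\eta(\theta_i)\|^2\le B^2\epsilon^2,\qquad\text{and hence}\qquad\liminf_{n\to\infty}\|\nabla\eta(\theta_n)\|\le B\epsilon.
$$

If $\epsilon=0$, then w.p. 1 $\nabla\eta(\theta_n)\to0$ and $\eta(\theta_n)$ converges.

For Gibbs actors, Lemma 2 lets us control all late iterates, in every MDP.

**Theorem 2.** Let the actor be Gibbs. There is a constant $B$ such that, w.p. 1, for some random $\eta^*\in V$,

$$
\limsup_{n\to\infty}|\eta(\theta_n)-\eta^*|\le B\epsilon,\qquad\limsup_{n\to\infty}\big(\|\nabla\eta(\theta_n)\|+|s_n|+\|z_n\|\big)\le B\sqrt\epsilon.
$$

### 4.4 Convergence to a single policy

**Theorem 3.** Let the actor be Gibbs. Every nondegenerate MDP has a neighborhood $\mathcal N$, and constants $\epsilon_0>0$, $\Gamma_0$, $B_0$ and $B$ common to all of $\mathcal N$, such that the following holds for every MDP in $\mathcal N$ and every basis with $\epsilon\le\epsilon_0$.

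1. Each of the finitely many stationary policies $\mu^*$ has a companion $\mu^\circ\in\mathcal M$ with the same support. It does not depend on the gains or the steps, and
$$
\|\mu^\circ-\mu^*\|\le B\epsilon,\qquad|\eta(\mu^\circ)-\eta(\mu^*)|\le B\epsilon^2.
$$
2. W.p. 1, for one of these companions,
$$
\mu_{\theta_n}\to\mu^\circ,\qquad w_n\to w^*(\mu^\circ),\qquad\tilde\eta_n\to\eta(\mu^\circ).
$$
In particular, $\lim_n\nabla\eta(\theta_n)$ exists and has norm at most $B\epsilon$.

Thus the single time scale costs no asymptotic accuracy, and a small approximation error displaces the limit without destroying it. If $\mu^*$ is deterministic then $\mu^\circ=\mu^*$, so the gradient tends to zero even though the critic is inexact.

The uniformity over $\mathcal N$ matters, since for one fixed MDP only exact bases might satisfy $\epsilon\le\epsilon_0$. For an example, split each state of a nondegenerate MDP into identical copies. The result is nondegenerate, and aggregating the copies gives an exact basis of low dimension. Theorem 3 applies with this basis to all nearby MDPs, for which it is in general inexact.

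The proof starts from Theorem 2, which traps the policy near one $\mu^*$. In the directions $T^\perp$, along which $\theta_n$ escapes, the critic's error perturbs the actor's mean update only by a small multiple of $m(\theta_n)$. By (N2) this cannot reverse the motion, and the actions outside $S$ die out. In the directions $T$ the error is additive, and by (N1) it only shifts an equilibrium. The same decomposition gives rates.

**Theorem 4.** In the setting of Theorem 3 the following hold w.p. 1, where $\mu^\circ$ is the limit.

1. If $\mu^\circ$ does not have full support, then $c/t_n\le m(\theta_n)\le C/t_n$ for all large $n$.
2. If $\gamma_n=\gamma_0(n+1)^{-\kappa}$ with $\frac12<\kappa<1$, then
$$
\|\mu_{\theta_n}-\mu^\circ\|+\|w_n-w^*(\mu^\circ)\|+|\tilde\eta_n-\eta(\mu^\circ)|=O\big(n^{-\kappa/2}\sqrt{\log n}+n^{\kappa-1}\big).
$$
The term $n^{\kappa-1}$ is absent if $\mu^\circ$ has full support. The implied factor may depend on the gains, the steps and the sample path.

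## 5 A Comparison with Other Convergence Results

**The type of convergence.** The bound (1) concerns a subsequence of times. The bounds of Olshevsky and Gharesifard (2023) and of Chen and Zhao (2023) concern time averages. Those of Tadić and Doucet (2017) concern all late iterates, but assume boundedness and are of order $\sqrt\epsilon$. Theorem 2 carries their argument over to a coupled critic and an unbounded actor. Theorem 3 goes further: the policy has a limit, the limiting gradient is $O(\epsilon)$, and the error in the average reward is $O(\epsilon^2)$.

**The gains and the steps.** That the first two terms of (1) are unnecessary was known in expectation for TD(0), with tuned steps and a sufficiently slow actor. Theorem 1 gives this w.p. 1, for every $\lambda<1$ and all steps satisfying Assumption 4. The gain $\Gamma_\eta$ may be any positive number, because $\Gamma_*$ is arbitrary.

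**What is not claimed.** Our results are asymptotic and the constants are not explicit. Unlike (1), they require finitely many actions and $\Gamma_w\ge\Gamma_0$. Like (1), they assert stationarity rather than optimality.

## 6 Examples of Non-convergence

The next theorem shows that none of the three special hypotheses of Theorem 3 can simply be omitted.

**Theorem 5.** In each case below the stated behavior occurs for suitable initial values and all sufficiently large $\Gamma_w$ and $\Gamma_\eta$, with probability tending to one as $\sum\gamma_n^2\to0$.

1. There are a fixed MDP with state rewards, a fixed smooth actor, and bases with a common $b_\Phi$ and arbitrarily small $\epsilon$, for which
$$
\liminf\|\nabla\eta(\theta_n)\|\le\tfrac14\qquad\text{and}\qquad\limsup\|\nabla\eta(\theta_n)\|\ge\tfrac12.
$$
2. There are a fixed degenerate MDP with a Gibbs actor, and bases with a common $b_\Phi$ and arbitrarily small $\epsilon$, for which $\mu_{\theta_n}$ does not converge.
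3. There are a nondegenerate MDP with a Gibbs actor, and a basis, for which $\mu_{\theta_n}$ does not converge.

The constant $B_3$ in (1) does not depend on the basis, so in the first example the right side of (1) can be made arbitrarily small. Hence (1) is false with $\limsup$ or $\lim$ in place of $\liminf$. The proof applies equally to the ODE.

## 7 Discussion and Future Work

For Gibbs actors, generic MDPs and sufficiently accurate critics, convergence to a point needs no second time scale and no projection of the actor. For general smooth actors, a lower limit or a time average cannot be upgraded to a bound on all late iterates that vanishes with $\epsilon$.

Several questions remain. Explicit values of $\epsilon_0$ and $\Gamma_0$ would require a quantitative form of Lemma 3. It would be useful to know which companions are reached with positive probability. Theorem 4 gives almost sure rates, and we have not derived the limit laws.

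# APPENDIX

The symbol $\tilde C$ denotes a finite number that may depend on all the parameters of the algorithm.

## A Proofs of Results from Section 3

### A.1 Proof of Lemma 1

Conditioning each $\mu_\theta(\cdot|x)$ on $S$ gives $\mu^S(a(\theta))$, which proves the distance bound. The log-odds $a'(\xi(x,u)-\xi(x,\bar u))$ of pairs in $S$ determine $a\in T$ linearly, and they are Lipschitz functions of the policy near $\mu^*$. Applying this to a sequence $\mu_{\theta_k}\to\mu^*$ gives $a^*$ and the last assertion. For $b\in T$ we have $\mu_{\theta_k+b}\to\mu^S(a^*+b)$, so these policies lie in $\mathcal M$. Finally, (2) applied to the Gibbs family $\mu^S$ gives $g(\mu^S(a))=\nabla\eta^S(a)\in T$. ∎

### A.2 Proof of Lemma 2

We adapt the curve selection proof of the Bochnak–Łojasiewicz inequality. We use three facts about sets and functions definable in the real field with all real power functions.

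- Definable subsets of $\mathbb R$ are finite unions of points and intervals, and definable functions are polynomially bounded (Miller, 1994a).
- A definable family of nonempty sets has a definable selection. A definable function on $(0,1)$ is $C^1$ near $0$, with definable derivative, and has a limit in $[-\infty,\infty]$ at $0$ (van den Dries and Miller, 1996).
- If such a function $f$ is not identically zero near $0$, then $f(t)\sim bt^p$ for some $b\ne0$ and $p\in\mathbb R$ (Miller, 1994b).

In the last case $tf'(t)/f(t)\to p$, where $f'$ is the derivative. Indeed, the limit exists, and l'Hôpital's rule for $\log|f|/\log t$ identifies it.

In the variables $e^{\theta_i}$, both $\eta$ and $g$ are definable. By compactness of $\mathcal M$, the set $V$ consists of the limits of $\eta(\theta_k)$ along sequences with $g(\theta_k)\to0$. Hence it is definable. It is nonempty, because a bounded smooth function on $\mathbb R^K$ has arbitrarily small gradients. By Lemma 1, $V$ is the union of the critical values of finitely many smooth functions $\eta^S$. It has measure zero by Sard's theorem, so it is finite.

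Suppose no $B_V$ exists. Then there is a curve $\theta(t)$, with each $e^{\theta_i(t)}$ definable, such that

$$
\|g(\theta(t))\|<t\operatorname{dist}(\eta(\theta(t)),V),\qquad0<t<1.
$$

As $t\to0$, $\eta(\theta(t))$ tends to some $\eta^*\in V$. The function $f(t)=\eta(\theta(t))-\eta^*$ is nonzero and tends to zero, so its exponent $p$ is positive. The facts above, applied to $e^{\theta_i(t)}$, show that $t\,d\theta/dt$ is bounded near $0$. The chain rule gives $|tf'(t)|=O(\|g(\theta(t))\|)=O(t|f(t)|)$. Thus $p=0$, a contradiction. ∎

### A.3 Proof of Lemma 3

Fix $\mu^*\in\mathcal Z$, and for each $x$ choose $u_x$ with $(x,u_x)\in S$. For $j=(x,u)\notin S$ put $m_j(\theta)=\mu(u|x,\theta)$ and $\Delta_j=\xi(x,u)-\xi(x,u_x)$. Define

$$
\xi_j=\Delta_j^\perp,\qquad k_j=\mu^*(u_x|x)\,e^{\Delta_j'a^*},\qquad c_j=\pi(x)Q(x,u)\big|_{\mu^*},\qquad\ell(\theta)=\sum_{j\notin S}c_jk_je^{\theta'\xi_j}.
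$$

In (2) we may replace $\psi$ by $\xi(x,u)-\xi(x,u_x)$, and then the terms in $S$ lie in $T$. With $d=\|\mu_\theta-\mu^*\|$ small, Lemma 1 gives

$$
m_j(\theta)=k_je^{\theta'\xi_j}(1+O(d)),\qquad g(\theta)^\perp=\sum_{j=(x,u)\notin S}\pi(x)Q(x,u)\,m_j(\theta)\,\xi_j=\nabla\ell(\theta)+O(d\,m(\theta)).\tag{5}
$$

**Parts 1 and 2.** The *datum* of a pair $(x,u)$ is $r(x,u)$ in part 1 and $P(\cdot|x,u)$ in part 2. In part 2 we may assume all transition probabilities positive, and $h$ is nonconstant because $r$ is. The possible supports are finite in number and independent of the data, so we fix $S$.

We use the parametric Sard theorem (Guillemin and Pollack, 1974). If a smooth map $G(a,p)$ has surjective derivative, then for almost every $p$ the map $G(\cdot,p)$ has surjective derivative at each of its zeros.

*Condition (N1).* The function $\nabla\eta^S(a)$ depends only on the data in $S$. Let $\mu=\mu^S(a)$, and let $\rho$ be a small function on $S$ with $\sum_u\mu(u|x)\rho(x,u)=0$ for each $x$. In part 1, add $\rho(x,u)$ to $r(x,u)$. In part 2, add $\rho(x,u)v$ to $P(\cdot|x,u)$, where $v'\mathbf 1=0$ and $v'h=1$.

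In both cases $\pi$, $\eta$ and $h$ are unchanged, and $\nabla\eta^S(a)$ changes by $\sum_S\pi(x)\mu(u|x)\rho(x,u)\xi(x,u)$. These vectors span $T$. Hence, for almost all data in $S$, every critical point of $\eta^S$ satisfies (N1). There are then countably many critical points.

*Condition (N2).* The argument is modeled on the genericity of Newton nondegeneracy (Kouchnirenko, 1976). Fix such data in $S$ and a critical point $a^*$. If (N2) fails, then by (5) there is a sequence $\mu_\theta\to\mu^*$ along which $m_j/m\to\nu_j$, with $\sum_jc_j\nu_j\xi_j=0$. Let $I=\{j:\nu_j>0\}$, which is nonempty. By (5),

$$
\theta'\xi_j-\log m(\theta)\to\log(\nu_j/k_j),\qquad j\in I.
$$

The subspace $\{(b'\xi_j)_{j\in I}:b\in\mathbb R^K\}$ is closed, and $\log m\to-\infty$. Dividing by $\log m$ shows that this subspace contains the vector of ones. It therefore also contains $(\log(\nu_j/k_j))_{j\in I}$. So there are $b_0$ and $b_1$ with $b_0'\xi_j=1$ and $\nu_j=k_je^{b_1'\xi_j}$ for $j\in I$. The function

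$$
f_I(b)=\sum_{j\in I}c_jk_je^{b'\xi_j}
$$

then satisfies $\nabla f_I(b_1)=0$ and $f_I(b_1)=b_0'\nabla f_I(b_1)=0$.

The derivative of $f_I$ in $(c_j)$ never vanishes. By the parametric Sard theorem, such a point $b_1$ exists only for a null set of vectors $(c_j)$. Each $c_j$ is a nonconstant affine function of the datum of $j$ alone, so the corresponding data outside $S$ form a null set. Take the union over $I$ and $a^*$, and apply Fubini's theorem. The exceptional set is measurable, being a finite union of projections of zero sets of continuous functions.

**Part 3.** Near $\mu^*$, condition (N2) gives $\|g(\theta)\|\ge cm$. Condition (N1) and Lemma 1 give $\|g(\theta)\|\ge c\|a(\theta)-a^*\|-Cm$. A suitable convex combination of these yields $\|g(\mu)\|\ge c\|\mu-\mu^*\|$, first for $\mu=\mu_\theta$ and then, by continuity, on a ball in $\mathcal M$. Hence the compact set $\mathcal Z$ is finite. Outside these balls $\|g\|$ is bounded below, which gives the stated inequality. Since $\eta$ is Lipschitz on $\mathcal M$, it also gives a value for $B_V$.

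A small change of the MDP preserves Assumption 1. It changes $g$ and the coefficients $\pi Q$ in (5) uniformly little, and it changes $\eta^S$ little in $C^2$ near $a^*$. By the implicit function theorem, $a^*$ continues to a nearby critical point satisfying (N1). Condition (N2) persists on the same ball with half the constant, and $\|g\|$ stays bounded below outside the balls. So the preceding paragraph applies uniformly. ∎

## B Proof of Lemma 4

### B.1 The mean field

The matrix $M=(1-\lambda)\sum_i\lambda^iP_\mu^{i+1}$ is stochastic and irreducible, with stationary distribution $\pi$, and $N=\Pi(M-I)$. Therefore

$$
-f'Nf=\tfrac12\sum_{x,y}\pi(x)M(x,y)(f(x)-f(y))^2\ge c\min_b\|f-b\mathbf 1\|^2,
$$

uniformly on $\mathcal M$ by compactness. Assumption 3 now gives $\alpha$.

We have $\Phi w^*-h=(\Phi A^{-1}\Phi'N-I)h$. This operator has norm at most $C$, annihilates the span of $\Phi$, and maps $\mathbf 1$ to $-\mathbf 1$. Since $\pi$ is bounded below and $D\mathbf 1=0$, part 1 follows. We also see that $\eta$, $w^*$ and $A^{-1}q$ are bounded by constants, together with their first two derivatives in $\theta$.

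Write the update before projection as $\zeta_n+\gamma_nY_n$. The traces $e_n$ are bounded. Once $\gamma_n\Gamma_\eta\le1$, each step multiplies $(|\tilde\eta_n|-B_r)_+$ by at most $1-\gamma_n\Gamma_\eta$. So $\tilde\eta_n$ stays in a deterministic interval, and $\limsup|\tilde\eta_n|\le B_r$. Let $\mathcal D$ be the product of $\mathbb R^K$, the box and this interval. Then $\zeta_n\in\mathcal D$ and $\|Y_n\|\le\tilde C$.

Let $\mathcal F_n=\sigma(x_0,u_0,\dots,x_n)$ and $\bar d=r_\mu-\tilde\eta\mathbf 1+(P_\mu-I)\Phi w$. Then $\mathrm E[Y_n|\mathcal F_n]=f(\zeta_n,x_n,e_n)$, where the $\theta$, $w$ and $\tilde\eta$ components of $f$ are

$$
\sum_u\nabla\mu(u|x,\theta)\Big(r(x,u)+\sum_yP(y|x,u)\phi(y)'w\Big),\qquad\Gamma_w\bar d(x)e,\qquad\Gamma_\eta(r_\mu(x)-\tilde\eta).\tag{6}
$$

Let $\mathcal P_\zeta$ be the transition operator of $(x,e)$ when $\zeta$ is frozen. We claim that, for some $\rho<1$,

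$$
\mathcal P_\zeta^jf-F(\zeta)\ \text{ has norm and Lipschitz constant in }\zeta\text{ at most }\tilde C\rho^j.\tag{7}
$$

The spectral radius of $P_\mu-\mathbf 1\pi'$ is less than one on the compact set $\mathcal M$. Hence its powers $P_\mu^j-\mathbf 1\pi'$ decay geometrically and uniformly. By telescoping, so do their Lipschitz constants. The $\pi$-averages of the first and third entries of (6) agree with (3), by (2). This proves (7) for those entries.

For the second entry, $\mathcal P_\zeta^jf/\Gamma_w$ equals

$$
\lambda^j(P_\mu^j\bar d)(x)\,e+\sum_{i<j}\lambda^i\big(P_\mu^{j-i}[\phi\cdot P_\mu^i\bar d]\big)(x).
$$

Drop the first term, replace $P_\mu^{j-i}$ by $\mathbf 1\pi'$, and extend the sum to infinity. Each change is geometrically small, also in Lipschitz constant. The result is $\Phi'\Pi(I-\lambda P_\mu)^{-1}\bar d$. Since $\bar d=(P_\mu-I)(\Phi w-h)+s\mathbf 1$, this equals $Az+qs$. So (7) holds.

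### B.2 The noise

The next lemma uses the perturbed test function method (Kushner and Yin, 1997).

**Lemma 5.** Let $\Lambda$ be a bounded Lipschitz vector field on $\mathcal D$, and let $X_n=\gamma_n\Lambda(\zeta_n)'(Y_n-F(\zeta_n))$.

1. The series $\sum X_n$ converges w.p. 1.
2. As $\sum\gamma_n^2\to0$, $\sup_{n\le k}|\sum_{i=n}^kX_i|$ tends to zero in probability.
3. For the steps of Theorem 4(2), w.p. 1, $\max_{k\ge n,\ t_k-t_n\le2}|\sum_{n\le i<k}X_i|=O(\sqrt{\gamma_n\log n})$.

*Proof.* Let $f_j=\Lambda'(\mathcal P_\zeta^jf-F)$ and $\bar\gamma_n=\sum_j\rho^j\gamma_{n+j}$. By Young's inequality, $\sum\bar\gamma_n^2\le\tilde C\sum\gamma_n^2$. Put

$$
U_n=\sum_{j\ge0}\gamma_{n+j}f_j(\zeta_n,x_n,e_n),\qquad\hat U_{n+1}=\sum_{j\ge0}\gamma_{n+1+j}f_j(\zeta_n,x_{n+1},e_{n+1}).
$$

Then $\mathrm E[\hat U_{n+1}|\mathcal F_n]=U_n-\mathrm E[X_n|\mathcal F_n]$. By (7), $|U_{n+1}-\hat U_{n+1}|\le\tilde C\bar\gamma_n^2$. Hence

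$$
X_n=\delta M_n+U_n-U_{n+1}+O(\bar\gamma_n^2),
$$

where $\delta M_n=X_n+\hat U_{n+1}-U_n$ is a martingale difference and $|\delta M_n|+|U_n|\le\tilde C\bar\gamma_n$.

Parts 1 and 2 follow from martingale convergence and Doob's inequality. In part 3, the sum of $\bar\gamma_i^2$ over the window is $O(\gamma_n)$. The maximal Azuma inequality and the Borel–Cantelli lemma then give the bound. ∎

We also need some standard crossing arguments (compare Bertsekas and Tsitsiklis, 2000).

**Lemma 6.** Let $p_n$ be bounded, with $|p_{n+1}-p_n|\le\tilde C\gamma_n$. In parts 1 and 2, suppose $p_{n+1}\ge p_n+\gamma_nf_n+R_n$ with $\sum R_n$ convergent.

1. Let $I$ be an open interval. If $f_n\ge0$ for all large $n$ with $p_n\in I$, then $I$ is disjoint from $(\liminf p_n,\limsup p_n)$.
2. If $f_n\ge b>0$ for all large $n$ with $p_n<l$, then $\liminf p_n\ge l$.
3. If $\sum\gamma_np_n^2<\infty$, then $p_n\to0$.

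*Proof.* If part 1 failed, a fixed subinterval of $I$ would be crossed downward infinitely often. But the recursion permits only a decrease of $o(1)$ during a late crossing. In part 2, boundedness forces $\limsup p_n\ge l$, and part 1 applies with $I=(-\infty,l)$. In part 3, $\liminf|p_n|=0$. For any $b>0$, each late passage of $|p_n|$ from $b$ to $2b$ adds a fixed positive amount to the sum, so there are finitely many. ∎

### B.3 The projection

When $|\tilde\eta|\le B_r+1$, (3) gives $w'\dot w\le\Gamma_w(-\alpha\|w\|^2+C\|w\|)$. The projection does not increase $\|w\|$. Lemmas 5 and 6(2), with $p_n=-\|w_n\|^2$, give $\limsup\|w_n\|\le C/\alpha$. Any $B_0$ larger than both $C/\alpha$ and the constant bounding $\|w^*\|$ proves part 2 of Lemma 4. Part 3 follows from Taylor's formula and Lemma 5 with $\Lambda=\nabla W$. ∎

## C Proofs of Theorems 1 and 2

Both theorems are trivial when $\epsilon$ exceeds a positive constant, since the quantities they estimate are eventually bounded by constants. So we take $\epsilon$ small. We work in the region of Lemma 4(2), where $s$, $z$ and $\dot\theta$ are bounded by constants. Put $E^2=\|g\|^2+s^2+\|z\|^2$. From (3),

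$$
\|\dot\theta-g\|\le C(\epsilon+\|z\|),\qquad\dot s=g'\dot\theta-\Gamma_\eta s,\qquad\|\dot z-\Gamma_w(Az+qs)\|\le C\|\dot\theta\|.\tag{8}
$$

Consequently,

$$
\dot\eta\ge\tfrac12\|g\|^2-C(\epsilon^2+\|z\|^2),\qquad-\frac1{\Gamma_w}\frac d{dt}\|z\|^2\ge\alpha\|z\|^2-Cs^2-\frac C{\Gamma_w}\|z\|\|\dot\theta\|.\tag{9}
$$

**Lemma 7.** There is a function $W$ satisfying (4) such that, w.p. 1, at $\zeta_n$ for all large $n$,

$$
|W-\eta|\le C(s^2+\|z\|^2),\qquad\dot W\ge cE^2-C\epsilon^2.\tag{10}
$$

*Proof.* First let $\Gamma_\eta\ge\Gamma_1$, where $\Gamma_1$ is a constant chosen below. Take $b_1>0$ so small that $|2b_1s|\le\frac12$, and let $W=\eta-b_1s^2-b_2\|z\|^2/\Gamma_w$. The first two terms have derivative $(1-2b_1s)\dot\eta+2b_1\Gamma_\eta s^2$. By (9),

$$
\dot W\ge\tfrac14\|g\|^2+(b_2\alpha-C)\|z\|^2+(2b_1\Gamma_\eta-Cb_2)s^2-C\epsilon^2-\frac{Cb_2}{\Gamma_w}(E^2+\epsilon^2).
$$

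Choose $b_2$ large, and then $\Gamma_1$ and $\Gamma_0$ large. This gives (10).

Now let $\Gamma_*\le\Gamma_\eta\le\Gamma_1$. Put $\hat z=z+A^{-1}qs$. By (8),

$$
\Big\|\frac{d\hat z}{dt}-\Gamma_wA\hat z\Big\|\le C(E+\epsilon).
$$

Lemma 6(2), applied to $-\|\hat z_n\|^2$, gives $\limsup\|\hat z_n\|\le C/\Gamma_w$. By (9), there is a constant $C_1$ with

$$
\dot\eta\ge\tfrac12\|g\|^2-C_1(\epsilon^2+s^2+\|\hat z\|^2).
$$

Let $k=2(C_1+1)/\Gamma_*$. Following Marbach and Tsitsiklis (2001), we bound $s_n$ from below. For $-1/k<s<-1/(2k)$,

$$
\dot s\ge\frac{\Gamma_*}{4k}-C_1(\epsilon^2+\|\hat z\|^2).
$$

This is nonnegative at late iterates if $\epsilon$ is small and $\Gamma_0$ is large. Also $\limsup s_n\ge0$, since otherwise (4) would give $\tilde\eta_n\to-\infty$. By Lemma 6(1), $s_n>-1/k$ for all large $n$.

Define

$$
W=\tilde\eta+\frac{1-e^{-ks}}k-\|\hat z\|^2.
$$

The first bound in (10) follows by expanding the exponential. For $s\ge-1/k$ we have $s(e^{ks}-1)\ge ks^2/2$, and $e^{-ks}$ lies between two positive constants. Hence

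$$
\begin{aligned}
\dot W&=e^{-ks}\big[\dot\eta+\Gamma_\eta s(e^{ks}-1)\big]-\frac d{dt}\|\hat z\|^2\\
&\ge c(\|g\|^2+s^2)-C(\epsilon^2+\|\hat z\|^2)+2\alpha\Gamma_w\|\hat z\|^2-C\|\hat z\|(E+\epsilon).
\end{aligned}
$$

Since $E^2$ is comparable to $\|g\|^2+s^2+\|\hat z\|^2$, a large $\Gamma_0$ gives (10). ∎

### Proof of Theorem 1

Sum (4), and use (10) and the boundedness of $W(\zeta_n)$. W.p. 1,

$$
c\sum_{i<n}\gamma_iE_i^2\le C\epsilon^2t_n+O(1).
$$

This proves the first assertion. If $\epsilon=0$, Lemma 6(3) gives $E_n\to0$. Moreover, $W(\zeta_n)-\sum_{i<n}R_i$ is bounded and eventually nondecreasing. So $W(\zeta_n)$ converges, and by (10) so does $\eta(\theta_n)$. ∎

### Proof of Theorem 2

We follow the confinement argument of Tadić and Doucet (2017), with $W$ in place of the objective.

If $\dot W(\zeta_n)<0$ for a large $n$, then $E_n\le C\epsilon$. By (10) and Lemma 2, $\operatorname{dist}(W(\zeta_n),V)\le C\epsilon$ at such times. Lemma 6(1) shows that the interval $(\liminf W(\zeta_n),\limsup W(\zeta_n))$ lies in the closed $C\epsilon$-neighborhood of the finite set $V$. Its length $\Delta$ is therefore at most $C\epsilon$. We have also shown that $\liminf E_n\le C\epsilon$. Hence some $\eta^*\in V$ satisfies

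$$
\limsup|W(\zeta_n)-\eta^*|\le C\epsilon.\tag{11}
$$

Let $G$, $G_s$ and $G_z$ be the upper limits of $\|g(\theta_n)\|$, $|s_n|$ and $\|z_n\|$. Apply Lemma 6(2) to $-s_n^2$ and $-\|z_n\|^2$. By (8),

$$
G_s\le CG,\qquad G_z\le CG_s+C(G+G_z+\epsilon)/\Gamma_w.
$$

So $G_s+G_z\le C(G+\epsilon)$ when $\Gamma_0$ is large.

Suppose $G>\epsilon$. Then $\|\dot\theta\|\le CG$ at late iterates. By (4), applied to the coordinates of $\theta$,

$$
\|g(\theta_k)-g(\theta_n)\|\le CG(t_k-t_n)+o(1),\qquad k\ge n.
$$

Take $n$ along a subsequence with $\|g(\theta_n)\|\to G$. Then $\|g(\theta_k)\|\ge G/2$ as long as $t_k-t_n\le c$. Summing (4) over these windows gives $\Delta\ge cG^2-C\epsilon^2$.

Thus $G\le C\sqrt\epsilon$ in all cases, which proves the second bound of the theorem. The first now follows from (10) and (11). ∎

## D Proofs of Theorems 3 and 4

Let $\mathcal N$ be a small neighborhood as in Lemma 3(3). The constants in Appendices B and C come from continuity on $\mathcal M$, from $B_V$, and from the size of $V$. They are therefore uniform over $\mathcal N$.

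For a Gibbs actor, $\psi(x,u,\theta)=\xi(x,u)-\sum_{\bar u}\mu(\bar u|x)\xi(x,\bar u)$. So $D$, $w^*$ and $\beta$ are Lipschitz functions of $\mu\in\mathcal M$. At $\mu^S(a)$ the range of $D$ lies in $T$.

### D.1 The companions

Fix $\mu^*\in\mathcal Z$, and let $H$ be the Hessian in (N1). The map $\beta^S(a)=\beta(\mu^S(a))$ sends $T$ to $T$. It is bounded by $C\epsilon$, and its second derivatives are bounded by $C$. Taylor's formula with an increment of length $\sqrt\epsilon$ bounds its first derivatives by $C\sqrt\epsilon$.

For small $\epsilon_0$, the map

$$
a\mapsto a-H^{-1}\big(\nabla\eta^S(a)+\beta^S(a)\big)
$$

therefore has Lipschitz constant $\frac12$ on a fixed ball around $a^*$, and it moves $a^*$ by at most $C\epsilon$. It has a fixed point $a^\circ$ with $\|a^\circ-a^*\|\le C\epsilon$.

Put $\mu^\circ=\mu^S(a^\circ)$. This construction involves neither the gains nor the steps. Since $\nabla\eta^S(a^*)=0$, we have $|\eta(\mu^\circ)-\eta(\mu^*)|\le C\epsilon^2$. Also $\|g(\mu^\circ)\|=\|\beta(\mu^\circ)\|\le C\epsilon$. This proves Theorem 3(1).

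### D.2 Localization

Let $\delta>0$ be a small constant, fixed below. The constants $c$ and $C$ in what follows do not depend on it. By Theorem 2 and Lemma 3(3), we can choose $\epsilon_0\le\delta^2$ so that, w.p. 1, eventually $\operatorname{dist}(\mu_{\theta_n},\mathcal Z)\le\delta$ and $\|z_n\|\le\delta$.

The set $\mathcal Z$ is finite and the increments tend to zero. So for one $\mu^*\in\mathcal Z$ and all large $n$,

$$
\|\mu_{\theta_n}-\mu^*\|\le\delta,\qquad\|z_n\|\le\delta,\qquad\|g(\theta_n)\|+\|a(\theta_n)-a^*\|\le C\delta.\tag{12}
$$

We work on this event, separately for each of the finitely many $\mu^*$.

### D.3 The actions outside the support

If $\mu^*$ has full support, then $m=0$ and this step is not needed. Otherwise we use the notation of A.3.

By (6), the mean direction $\dot\theta$ is given by (2) with $Q$ replaced by $\tilde Q$. Here $\tilde Q(x,u)$ is $r(x,u)+\sum_yP(y|x,u)\phi(y)'w$, centered under $\mu(\cdot|x)$. Lemma 4(1) gives $|\tilde Q-Q|\le C(\epsilon+\|z\|)$. As in (5), only pairs outside $S$ contribute to $\dot\theta^\perp$. Under (12), therefore,

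$$
\dot\theta^\perp=g^\perp+O(\delta m)=\nabla\ell+O(\delta m).
$$

By (N2), for small $\delta$,

$$
\|\dot\theta^\perp\|\le Cm,\qquad cm^2\le\nabla\ell'\dot\theta\le Cm^2.\tag{13}
$$

We now remove the noise. By Lemma 5 we may define

$$
\bar\theta_n=\theta_n+\sum_{i\ge n}\big(\theta_{i+1}-\theta_i-\gamma_i\dot\theta(\zeta_i)\big).
$$

Then $\bar\theta_n-\theta_n\to0$, and $\bar\theta_{n+1}=\bar\theta_n+\gamma_n\dot\theta(\zeta_n)$ exactly. Put

$$
\ell_n=\ell(\bar\theta_n),\qquad\bar m_n=\sum_{j\notin S}k_je^{\bar\theta_n'\xi_j}.
$$

Replacing $\theta_n$ by $\bar\theta_n$ multiplies each exponential by $1+o(1)$. So $\bar m_n$ is comparable to $m(\theta_n)$, and $\nabla\ell(\bar\theta_n)=\nabla\ell(\theta_n)+o(\bar m_n)$. Since $\xi_j\in T^\perp$, each exponent changes by $O(\gamma_n\bar m_n)$ in one step. Taylor's formula and (13) give, for large $n$,

$$
c\gamma_n\bar m_n^2\le\ell_{n+1}-\ell_n\le C\gamma_n\bar m_n^2,\qquad|\bar m_{n+1}-\bar m_n|\le C\gamma_n\bar m_n^2.\tag{14}
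$$

The sequence $\ell_n$ is bounded, since $|\ell_n|\le C\bar m_n$. Hence

$$
\sum_n\gamma_n\,m(\theta_n)^2<\infty.\tag{15}
$$

By (14), $\bar m_n$ converges, and by (15) its limit is zero. So $\ell_n\to0$ as well. Summing (14) from $n$ to infinity gives

$$
\bar m_n\le C\sum_{i\ge n}\gamma_i\bar m_i^2\le-C\ell_n.
$$

Thus $\ell_n$ is negative, and $|\ell_n|$ is comparable to $\bar m_n$. Now (14) gives

$$
c\gamma_n\le\frac1{|\ell_{n+1}|}-\frac1{|\ell_n|}\le C\gamma_n.
$$

Summing proves Theorem 4(1).

### D.4 The remaining coordinates

Put $\hat a=a(\theta)-a^\circ$ and $E_\circ^2=\|\hat a\|^2+s^2+\|z\|^2$. The map $\nabla\eta^S+\beta^S$ vanishes at $a^\circ$, and its derivative is $H+O(\delta)$ within distance $C\delta$ of $a^*$. By Lemma 1 and (3), under (12),

$$
\frac{d\hat a}{dt}=H\hat a+O(\delta\|\hat a\|+m+\|z\|),\qquad\|\dot\theta\|\le C(E_\circ+m).
$$

Define

$$
W_\circ=\tfrac12\hat a'H\hat a-b_3s^2-b_4\|z\|^2/\Gamma_w.
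$$

We cut off the first term smoothly for large $\hat a$, so that (4) applies. Since $H$ is symmetric and nonsingular, the derivative of this term is at least $c\|\hat a\|^2-C(m^2+\|z\|^2)$ for small $\delta$. Using (8), (9) and $\|g\|\le C\delta$, we obtain

$$
\dot W_\circ\ge c\|\hat a\|^2+(b_4\alpha-C)\|z\|^2+(2b_3\Gamma_*-Cb_4)s^2-Cm^2-C\Big(b_3\delta+\frac{b_4}{\Gamma_w}\Big)(E_\circ^2+m^2).
$$

Choose $b_4$ large, then $b_3$ large, and then $\delta$ small and $\Gamma_0$ large. This gives

$$
\dot W_\circ\ge cE_\circ^2-Cm^2.\tag{16}
$$

The sequence $W_\circ(\zeta_n)$ is bounded. So (4), (15) and (16) imply $\sum\gamma_nE_\circ(\zeta_n)^2<\infty$, and Lemma 6(3) gives $E_\circ(\zeta_n)\to0$.

Thus $a(\theta_n)\to a^\circ$, while $m(\theta_n)$, $s_n$ and $z_n$ tend to zero. By Lemma 1, $\mu_{\theta_n}\to\mu^\circ$. The continuity of $w^*$, $\eta$ and $g$ on $\mathcal M$ completes the proof of Theorem 3. ∎

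### D.5 Proof of Theorem 4(2)

Let $v=(\hat a,\ w-w^*(\mu^\circ),\ \tilde\eta-\eta(\mu^\circ))$. For the policies $\mu^S(a)$, the system (3) is a smooth ODE in $v$ with an equilibrium at $0$. Let $J$ be its Jacobian there.

The derivation of (16) applies to this ODE with $m=0$. The function $W_\circ$ has zero gradient at $v=0$, and $E_\circ$ is comparable to $\|v\|$. So the Hessian $H_\circ$ of $W_\circ$ satisfies $v'H_\circ Jv\ge c\|v\|^2$ for real $v$. Hence $\operatorname{Re}(\bar v'H_\circ Jv)>0$ for complex $v\ne0$. If $Jv=\mathrm i\omega v$ with $\omega$ real, this real part would vanish. Thus $e^J$ has no eigenvalue of modulus one.

By Lemma 1, the mean increment of $v_n$ is $\gamma_n\big(Jv_n+O(\|v_n\|^2+m(\theta_n))\big)$. Let $n_i$ be the first $n$ with $t_n\ge i$, and put

$$
\sigma_i=\sqrt{\gamma_{n_i}\log n_i}+1/i,
$$

omitting $1/i$ if $\mu^\circ$ has full support. Then $\sigma_{i+1}/\sigma_i\to1$. We know that $v_n\to0$. Lemma 5(3), Theorem 4(1) and Gronwall's inequality give

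$$
v_{n_{i+1}}=e^Jv_{n_i}+f_i,\qquad\|f_i\|\le o(\|v_{n_i}\|)+O(\sigma_i).
$$

Solve this recursion forward on the stable subspace of $e^J$. On the unstable subspace solve it backward, which is permitted because $v_n$ is bounded. For some $\rho<1$ and all $i\ge i_0$,

$$
\|v_{n_i}\|\le\tilde C\rho^{i-i_0}\|v_{n_{i_0}}\|+\tilde C\sum_{k\ge i_0}\rho^{|i-k|}\|f_k\|.
$$

Since $\sigma_{i+1}/\sigma_i\to1$, we have $\rho^i=O(\sigma_i)$ and $\sum_{k\ge i_0}\rho^{|i-k|}(\sigma_k+\tau)\le\tilde C(\sigma_i+\tau)$ for every $\tau>0$. For a large $i_0$, the finite number

$$
Z_\tau=\sup_{i\ge i_0}\frac{\|v_{n_i}\|}{\sigma_i+\tau}
$$

therefore satisfies $Z_\tau\le O(1)+Z_\tau/2$, uniformly in $\tau$. Letting $\tau\to0$ gives $\|v_{n_i}\|=O(\sigma_i)$.

Gronwall's inequality extends this bound to the times between the $n_i$. Lemma 1, Theorem 4(1) and $t_n\asymp n^{1-\kappa}$ finish the proof. ∎

## E Proof of Theorem 5

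### E.1 Prescribing the reward and the bias

**Lemma 8.** Let $p_1,\dots,p_k:\mathbb R^K\to(-1,1)$ be such that the probabilities $(1\pm p_i)/2$ satisfy Assumption 2. Let $J,b_1,\dots,b_k$ be polynomials in $p=(p_1,\dots,p_k)$. There are an MDP with state rewards, an actor, and bases $\Phi_\delta$ with a common $b_\Phi$, satisfying Assumptions 1–3, such that as $\delta\to0$, uniformly in $\theta$,

$$
\eta=J(p),\qquad\epsilon=O(\delta),\qquad\beta=\delta\sum_ib_i(p)\nabla p_i+O(\delta^3).
$$

If $p_i=\tanh\theta_i$, the actor is Gibbs.

*Proof.* At a *coin state* of type $i$, the actions $\pm1$ have probabilities $(1\pm p_i)/2$. The next state records a sign $\sigma$, which equals the action with probability $3/4$. Thus $\Pr(\sigma=\pm1)=\frac12\pm p_i/4$ and $\mathrm E[2\sigma]=p_i$. At all other states the actions are equally likely and have no effect.

A *module* for a polynomial with $n$ monomials is the following finite tree. Its entry state selects a monomial uniformly. The chain then tosses one coin for each factor of the monomial, remembering the signs. The leaf pays $n$ times the coefficient times $\prod(2\sigma)$. The expected total reward is the value of the polynomial at $p$.

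A root $o$ moves with equal probabilities to itself or to the entry of one of these trees:

- a module for $J/\pi_0$;
- for each $i$, modules for $\pm2b_i/\pi_0$, with entries $a_i^\pm$;
- for each $i$, a coin state of type $i$ with successors $c_i^\pm$ and no rewards.

Pad all branches to the same depth with zero-reward states, and return from their ends to $o$. Every entry then has the same stationary probability, which depends only on the depth and the number of trees. This is the number $\pi_0$. Assumption 1 holds. With $h(o)=0$,

$$
\eta=J(p),\qquad h(a_i^+)-h(a_i^-)=4b_i(p)/\pi_0,\qquad h(c_i^+)=h(c_i^-).
$$

Define vectors $\nu_i$, which have disjoint supports, by

$$
\nu_i'f=f(c_i^+)-f(c_i^-)-\delta\big(f(a_i^+)-f(a_i^-)\big).
$$

Let the columns of $\Phi_\delta$ be an orthonormal basis of $\{f:f(o)=0,\ \nu_i'f=0\text{ for all }i\}$. Since these functions vanish at $o$, Assumption 3 holds with $b_\Phi=1/(1+\sqrt{|\mathcal X|})$. Put

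$$
f=-\sum_i\frac{\nu_i'h}{\nu_i'\Pi^{-1}\nu_i}\,\Pi^{-1}\nu_i.
$$

Then $h+f$ lies in the span of $\Phi_\delta$, and $f=O(\delta)$. So $\epsilon=O(\delta)$.

The two states of each pair $a_i^\pm$ or $c_i^\pm$ have a single common predecessor, and $\Pi f$ takes opposite values on them. Hence $P_\mu f=0$. So $Nf=-\Pi f$, which is orthogonal to the span of $\Phi_\delta$. It follows that $\Phi_\delta w^*=h+f$, and

$$
\beta=Df=\frac{\pi_0}4\sum_i\big(f(c_i^+)-f(c_i^-)\big)\nabla p_i.
$$

The definition of $f$ gives $f(c_i^+)-f(c_i^-)=4\delta b_i(p)/\pi_0+O(\delta^3)$. ∎

### E.2 From the ODE to the algorithm

**Lemma 9.** Let $\mathcal K\subset\mathbb R^K$ be compact, let $O_1,O_2$ be open, and let $\tau>0$. Suppose that every solution of $\dot\theta=g+\beta$ starting in $\mathcal K$ visits both $O_1$ and $O_2$ during $[0,\tau]$, and is in the interior of $\mathcal K$ at time $\tau$. Let $B_w\ge B_0$, $\theta_0\in\mathcal K$ and $s_0=0$, $z_0=0$.

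Then for all large $\Gamma_w$ and $\Gamma_\eta$, the sequence $\theta_n$ visits both sets infinitely often, with probability tending to one as $\sum\gamma_n^2\to0$.

*Proof.* By compactness, the visits and the return to $\mathcal K$ occur with a uniform positive margin. On the box, $\|\dot\theta\|$ has a bound independent of the gains. In this proof $C$ may depend on $B_w$, and $o(1)$ denotes quantities that tend to zero in probability as $\sum\gamma_n^2\to0$.

By (8), the drift of $s^2$ is negative when $|s|>C/\Gamma_\eta$. Sum the increments of $s_n^2$ from the last time it was below this level, and use Lemma 5(2). This gives $\sup_n|s_n|\le C/\Gamma_\eta+o(1)$.

The projection does not increase $\|z\|$, since $w^*(\theta)$ lies in the box. The same argument gives

$$
\sup_n\|z_n\|\le C/\Gamma_\eta+C/\Gamma_w+o(1).
$$

So $\theta_n$ is an Euler scheme for $\dot\theta=g+\beta$ whose drift error and accumulated noise are uniformly as small as we wish. By Gronwall's inequality, it follows the solution to within the margin over every window of length $\tau$ that starts in $\mathcal K$. Induction over successive windows proves the lemma. ∎

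### E.3 The examples

**Part 1.** Let $K=2$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1,1]$, and zero outside $[-2,2]$. For each integer $R\ge10$, let $j_R$ be the $2\pi R$-periodic function with $j_R(0)=0$ and

$$
\frac{dj_R}{dl}=\chi(l)-\frac1{2\pi R}\int\chi,\qquad|l|\le\pi R.
$$

Then $|j_R|\le4$ and $dj_R/dl\ge-1/R$.

Place disjoint discs of radii $R+3$ in the plane, one for each $R$. On each disc use polar coordinates $(\varrho,\omega)$, with unit vectors $\mathbf e_\varrho$ and $\mathbf e_\omega$, and put

$$
\hat J=\chi(\varrho-R)\,j_R(R\omega),\qquad v=\chi(\varrho-R)\big(\mathbf e_\omega-(\varrho-R)\mathbf e_\varrho\big).
$$

Set both to zero elsewhere. They are smooth and bounded, with bounded derivatives of every order.

Apply Lemma 8 with

$$
p=\tfrac1{10}\big(\hat J,\ v_1,\ v_2,\ \sin\theta_1,\ \cos\theta_1,\ \sin\theta_2,\ \cos\theta_2\big).
$$

The vector $\cos\theta_i\nabla\sin\theta_i-\sin\theta_i\nabla\cos\theta_i$ is the $i$th coordinate vector. So the polynomials can be chosen to give $\eta=\hat J$ and $\beta=\delta v+O(\delta^3)$.

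Given a small $\delta$, choose $R\ge8/\delta$, and let $\mathcal K=\{|\varrho-R|\le1\}$ in the corresponding disc. On $\mathcal K$ the equation $\dot\theta=g+\beta$ gives

$$
\dot\varrho=-\delta(\varrho-R)+O(\delta^3),\qquad\varrho\,\dot\omega\ge\delta-\frac1{R-1}-O(\delta^3)\ge\frac\delta2.
$$

Every solution from $\mathcal K$ therefore enters its interior, stays there, and completes a turn in bounded time. We have $\|g\|>\frac12$ at $\omega=0$ and $\|g\|<\frac14$ at $\omega=\pi$. Lemma 9, with $O_1=\{\|g\|>\frac12\}$ and $O_2=\{\|g\|<\frac14\}$, proves part 1.

**Part 2.** Take $p_i=\tanh\theta_i$ for $i=1,2$, and take $J=0$, so that the MDP is degenerate. Let

$$
v(p)=(-p_2,p_1)+\big(\tfrac14-\|p\|^2\big)p,\qquad b_1=(1-p_2^2)^2v_1,\qquad b_2=(1-p_1^2)^2v_2.
$$

Then $\dot\theta=g+\beta$ becomes

$$
\dot p=\delta(1-p_1^2)^2(1-p_2^2)^2v(p)+O(\delta^3).
$$

For small $\delta$, this field points strictly into the annulus $\frac14\le\|p\|\le\frac34$, and its angular velocity there is positive. Lemma 9 applies with $O_1=\{p_1>\frac18\}$ and $O_2=\{p_1<-\frac18\}$.

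**Part 3.** Fix $\delta$ and the basis in part 2. The field $g+\beta$ is linear in the reward table, so the hypothesis of Lemma 9 survives every sufficiently small change of $r(x,u)$. By Lemma 3(1), almost every such change makes the MDP nondegenerate. ∎
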